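# Limits of Variance Reduction in Factored Semidefinite Optimization: Nearly Tight Local Bounds at Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many factored gradients $\nabla f_i(UU^T)U$ are needed to minimize an average of $n$ smooth, restricted strongly convex functions over the semidefinite cone, when the width of $U$ equals the rank of the optimum and the initial point is close to that optimum. Let $\kappa$ be the condition number, and let $\nu$ and $\gamma$ bound the normalized second moment and squared mean of the component gradients at the optimum. For fixed rank, unrestricted dimension and $\kappa$ above an absolute constant, the answer is
$$n+\sqrt{n\kappa}+n\min\{\nu/n,\ \kappa^2+\gamma\}^{1/5}$$
up to logarithmic factors. The lower bound holds for all randomized algorithms, however small the initial error. Thus the linear dependence on the variance in the SVRG guarantee of Zeng, Ma and Yao can be improved to a fifth root, but it cannot be removed for free. Without a variance bound, $\Omega(\kappa^{2/5})$ passes over the data are necessary, even if the gradient of the average vanishes at the optimum.

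## 1 Introduction

Consider the finite-sum semidefinite problem
$$\min_{X\in\mathbb S^p}\ f(X)=\frac1n\sum_{i=1}^n f_i(X)\quad\text{s.t.}\quad X\succeq0,\tag{1}$$
with smooth convex components. If an optimum $X^*$ has rank $r$, the Burer–Monteiro approach [2, 3] replaces (1) by
$$\min_{U\in\mathbb R^{p\times r}}\ f(UU^T).\tag{2}$$
Zeng, Ma and Yao [1] apply SVRG [4] to (2) and state a linear convergence guarantee near the optimum.

The number of steps in their guarantee grows linearly with $B_0+B_1$, where $B_0$ bounds the variance of $\nabla f_i$ near $X^*$ and $B_1$ bounds $\|\nabla f\|_F^2$ there. This is unusual for a variance-reduced method. For strongly convex finite sums, $n+\sqrt{n\kappa}$ gradients are necessary and sufficient up to logarithms, whatever the variance [5, 6]. The difference has a simple source. Linear terms $\langle A_i,X\rangle$ with $\sum_iA_i=0$ cancel in the convex SVRG estimator, but after factorization they become indefinite quadratics in $U$.

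The main contribution of this paper is to determine how much of this dependence is unavoidable. For fixed, exactly specified rank, we give local upper and lower bounds that match up to logarithms in all of $n,\kappa,\nu,\gamma$, provided $\kappa$ exceeds an absolute constant.

We know of no earlier lower bound for this problem. The follow-up [7] gives further upper bounds for a variant of SVRG. Bounds for general sums of nonconvex functions [8, 9, 10] do not use the form $f_i(UU^T)$, and their hard instances need not have that form. The closest results concern a single quadratic. Braverman et al. [11] introduced Wishart matrices as hard instances; see also [12, 13]. Liu et al. [14] proved matching bounds under Schatten-norm constraints on the Hessian, which give the exponent $2/5$ for the Frobenius norm.

Our lower bound divides a Wishart matrix among $n$ components. It then moves the difficulty into a problem with $\nabla f(X^*)=0$, using a quadratic that vanishes on rank-one matrices. Our upper bound learns the large part of each $\nabla f_i(X^*)$ as it runs. It needs no second derivatives, and it uses none of the lemmas of [1].

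Section 2 describes the oracle and our algorithm. Section 3 states the results, and Section 4 discusses initialization. Section 5 proves the theorems from four lemmas, and Section 6 concludes. The lemmas are proved in the Supplementary Material.

**Notations.** $\mathbb S^p$ is the space of symmetric matrices with inner product $\langle X,Y\rangle=\mathrm{tr}(XY)$. We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\sigma_r$ for the $r$-th singular value. A bar denotes an average over $i$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Algorithms

**A. Factored methods.** A *call* $(i,U)$, with $U\in\mathbb R^{p\times r}$, returns $f_i(UU^T)$ and $\nabla f_i(UU^T)U$. A *factored method* is any randomized algorithm that accesses the components only through calls. It may use unlimited memory and exact arithmetic, and it may query any $U$.

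Factored gradient descent, its stochastic version and the fixed-step SVRG of [1] are factored methods. A method that reads whole matrices $\nabla f_i(X)$ is not.

**B. Local coordinates.** Rotate so that the rank-$r$ initial point is $X^0=\mathrm{diag}(\Lambda,0)$, with $\Lambda\in\mathbb S^r$. Let $\mathcal T$ be the space of symmetric matrices whose $(2,2)$ block is zero. For $Z\in\mathcal T$ with $Z_{11}\succ0$, put
$$K=Z_{21}Z_{11}^{-1},\qquad \mathcal N(Z)=\mathrm{diag}(0,\,KZ_{11}K^T),\qquad \Phi(Z)=Z+\mathcal N(Z).$$
The map $\Phi$ is the orthographic retraction [15]. Set $F_i=f_i\circ\Phi$ and $F=f\circ\Phi$. Since $\Phi(Z)=UU^T$ for $U=\binom IK Z_{11}^{1/2}$, one call gives $\nabla F_i(Z)$ by the chain rule.

**C. SARAH with learned control variates.** A preparation step (Lemma 3) supplies a norm $|\cdot|$ on $\mathcal T$ with inner product $(\cdot,\cdot)$, a convex set $\mathcal K$, a number $\lambda\ge1$, and surrogates $\tilde F_i$ of the $F_i$. Gradients and the projection onto $\mathcal K$ are taken in this inner product.

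As in Catalyst [16], an accelerated outer loop asks for minimizers over $\mathcal K$ of functions
$$\phi(Z)=F(Z)+\tfrac\lambda2|Z-P|^2.$$
Let $\beta$ be a small absolute constant with $1/\beta$ an integer, and put
$$\eta=\frac{\beta}{n\lambda},\qquad m=\frac n{\beta^2},\qquad \mathcal R(Z)=|Z-\mathrm{proj}(Z-\eta\nabla\phi(Z))|.$$
One epoch tries to halve the residual $\mathcal R$.

> **Algorithm 1 (one epoch).**
>
> **Input:** $Z_0\in\mathcal K$ with $a=\mathcal R(Z_0)>0$, and stored matrices $M_1,\dots,M_n\in\mathbb S^p$.
>
> 1. Set $v_0=\nabla\phi(Z_0)$ and $Z_1=\mathrm{proj}(Z_0-\eta v_0)$.
> 2. For $t=1,\dots,m$:
>    - Set $s_t=Z_t-Z_{t-1}$. If $|s_t|>10a$, abort and report failure.
>    - Define the linear map $\Gamma_tM=\nabla\langle M,\mathcal N\rangle(Z_t)-\nabla\langle M,\mathcal N\rangle(Z_{t-1})$.
>    - Draw $i$ uniformly. Compute $\Delta_t$ within $\beta\lambda|s_t|$ of $\nabla\tilde F_i(Z_t)-\nabla\tilde F_i(Z_{t-1})$.
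>    - Set $y_t=\Delta_t-\Gamma_tM_i$ and $v_t=v_{t-1}+y_t+\Gamma_t\bar M+\lambda s_t$.
>    - Set $Z_{t+1}=\mathrm{proj}(Z_t-\eta v_t)$ and $M_i\leftarrow M_i+\Gamma_t^*y_t/(400a^2)$.
> 3. Draw $j$ uniformly from $\{1,\dots,m\}$. If $\mathcal R(Z_{j-1})\le a/2$, return $Z_{j-1}$. Otherwise report failure.

A failed epoch is repeated from $Z_0$. The matrices $M_i$ start at zero and are never reset.

The recursion for $v_t$ is that of SARAH [17]. The update of $M_i$ is the least-mean-squares rule, which we analyze as in [18]. Related uses of estimated curvature appear in [19, 20].

## 3 Local Complexity of Factored Methods

The first assumption is the one used in [1].

**Assumption 1.** Each $f_i$ is convex and continuously differentiable, and it is $L$-smooth on the semidefinite cone. For all $X,Y\succeq0$ of rank $r$,
$$f_i(Y)\ge f_i(X)+\langle\nabla f_i(X),Y-X\rangle+\tfrac\mu2\|Y-X\|_F^2.$$
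We write $\kappa=L/\mu$.

**Assumption 2 (gradients at the optimum).** Problem (1) has an optimum $X^*$ of rank $r$ with $\sigma\le\sigma_r(X^*)\le2\sigma$, and
$$\frac1n\sum_i\|\nabla f_i(X^*)\|_F^2\le\nu\,(\mu\sigma)^2,\qquad \|\nabla f(X^*)\|_F^2\le\gamma\,(\mu\sigma)^2.$$

Here $0<\nu\le\infty$, and $\gamma$ is finite with $0\le\gamma\le\nu$. These parameters are normalized versions of $B_0+B_1$ and $B_1$, evaluated at $X^*$.

**Assumption 3 (initialization).** The given matrix $X^0\succeq0$ has rank $r$, and $\|X^0-X^*\|_F\le\rho\sigma$.

A method knows all of these parameters. It *achieves accuracy $\epsilon$* if, on every such instance and for all $p,\mu,\sigma$, its output satisfies
$$\|\hat X-X^*\|_F\le\epsilon\|X^0-X^*\|_F$$
with probability at least $2/3$. Define
$$\kappa_+=\kappa+\sqrt\gamma,\qquad \omega=\min\{\nu/n,\ \kappa^2+\gamma\},\qquad Q=n+\sqrt{n\kappa}+n\,\omega^{1/5}.$$

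**Theorem 1 (Lower bound).** There are absolute constants $c,\epsilon_0,\kappa_0>0$ with the following property. For all $n,r\ge1$, $\kappa\ge\kappa_0$ and $\rho>0$, every factored method that achieves accuracy $\epsilon_0$ under Assumptions 1–3 needs at least $cQ$ calls in the worst case.

The hard components are strongly convex on all of $\mathbb S^p$, and they are quadratic when $r=1$. When $\gamma\le\kappa^2$, the hard instances have $\nabla f(X^*)=0$.

**Theorem 2 (Upper bound).** Let Assumptions 1–3 hold with $\rho\le1/(100\kappa_+)$. For every $\epsilon\in(0,1)$, a factored method achieves accuracy $\epsilon$ with at most
$$C\,r\,Q\log^2(2n\kappa_+/\epsilon)$$
calls. The factor $r$ can be omitted when $\nu\le n(\kappa^2+\gamma)$.

Table 1 compares these results with earlier ones. For its first row, the step-size restriction $\eta<1/(2\theta)$ in [1] limits the stated contraction per inner step to $1-O((\mu\sigma)^2/(B_0+B_1))$.

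| Result | Access to the $f_i$ | Calls, up to logarithms |
|---|---|---|
| SVRG guarantee stated in [1] | factored | of order at least $n+\nu$ |
| Katyusha [5], for strongly convex $f_i$ | whole gradient matrices | $n+\sqrt{n\kappa}$ |
| Theorems 1 and 2, for fixed $r$ | factored | $n+\sqrt{n\kappa}+n\omega^{1/5}$ |

*Table 1: Oracle complexity near an optimum of rank $r$.*

**Corollary 1 (Two regimes).** Let $\kappa\ge\kappa_0$, $\gamma\le\kappa^2$, $\rho\le1/(200\kappa)$ and $\epsilon\le\epsilon_0$. Up to logarithmic factors, the optimal number of calls is

1. $n+\sqrt{n\kappa}+n^{4/5}\nu^{1/5}$ if $\nu\le n\kappa^2$, uniformly in $r$;
2. $\sqrt{n\kappa}+n\kappa^{2/5}$ if $n\kappa^2\le\nu\le\infty$, for each fixed $r$.

In the second regime, with $n\ge\kappa^{1/5}$, the optimal number of passes is $\kappa^{2/5}$. This is only a factor $\kappa^{1/10}$ below the accelerated batch rate $\sqrt\kappa$.

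For $r=1$, the components that force $n\kappa^{2/5}$ calls differ from one another only by linear terms. Given whole gradient matrices, one pass finds these terms, and accelerated descent then needs only one component. The total is $n+O(\sqrt\kappa\log(\kappa/\epsilon))$ gradients. The additional cost therefore comes from the factored access.

## 4 On Initialization

Theorem 1 holds for every $\rho>0$, so a better initial point does not reduce the worst-case cost of the next constant-factor improvement.

The radius in Theorem 2 does not depend on $n$, $\nu$ or $\sigma_1(X^*)$. It can be smaller than the radius stated in [1], which is measured in factor space. We do not claim that it is optimal.

## 5 Outline of Proofs

### 5.1 The lower bound

**Lemma 1 (A key lemma).** There is an absolute constant $c_0>0$ with the following property. For all $n\ge1$ and $d\ge1/c_0$, there are random $A_1,\dots,A_n\in\mathbb S^d$ with $\bar A\succ0$, and a fixed $b\in\mathbb R^d$, such that the following hold for $z=(I+\bar A)^{-1}b$.

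(a) $\mathbb E\|A_i\|_F^2\le Cnd^5$, $\ \mathbb E\|\bar A\|_F^2\le Cd^5$, $\ \mathbb E\|\bar A\|_2\le Cd^2$, and $\mathbb E\|z\|^2\le1/16$.

(b) If an algorithm uses at most $c_0nd$ adaptive products $A_iu$, its output satisfies $\|\hat z-z\|\ge c_0$ with probability at least $0.99$.

Call data $(A_i,D_i,b_i)_{i\le n}$, with $A_i,D_i$ symmetric, *admissible* if
$$0\preceq D_i\preceq\kappa I,\qquad \bar A\succeq0,\qquad \frac1n\sum_i\|A_i\|_F^2\le\nu,\qquad \|\bar A\|_F^2\le\max\{\kappa^2,\gamma\}.$$
Its *solution* is $z=(I+\bar D+\bar A)^{-1}\bar b$. A *query* $(i,u)$ returns $(A_iu,D_iu,b_i)$.

**Lemma 2 (Reduction).** There is an absolute constant $C_1$ with the following property. Fix $r\ge1$, $\kappa\ge1$, $\rho>0$ and a bounded set of admissible data of one dimension. Suppose that a factored method achieves accuracy $\epsilon$ with $N$ calls for the parameters $(C_1\kappa,C_1^2\nu,C_1^2\gamma,\rho)$. Then some algorithm with $N$ queries has, on each member of the set,
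$$\|\hat z-z\|\le2\epsilon(1+\|z\|)$$
with probability at least $2/3$.

**Proof of Theorem 1.** Rescaling the parameters as in Lemma 2 changes $Q$ by a constant factor. We may also assume that $\nu$ is finite.

For each term of $Q$ we give a distribution of data. We show that an algorithm whose number of queries is a small multiple of that term has, with probability at least $1/2$, admissible data and
$$\|\hat z-z\|\ge c(1+\|z\|).\tag{3}$$
The admissible data in each distribution form a bounded set. Lemma 2 then gives the theorem, with $\kappa_0=C_1$ and $\epsilon_0$ small. If a dimension $d$ below is less than $1/c_0$, the corresponding term is $O(n)$ and needs no separate argument.

*The term $n$.* Take $A_i=D_i=0$ and $b_i=n\xi_ie_i\in\mathbb R^n$, with independent uniform signs $\xi_i$. Then $z=\xi$. After at most $n/2$ queries, at least $n/2$ signs are unseen. With probability at least $1/2$, half of these have $\hat z_i\xi_i\le0$. Then $\|\hat z-z\|\ge\sqrt n/2$, which gives (3).

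*The term $n\omega^{1/5}$.* Take $A_i$ from Lemma 1 with $d=\lfloor c\,\omega^{1/5}\rfloor$, and put $D_i=0$ and $b_i=b$. For small $c$, Markov's inequality makes the data admissible with probability at least $0.9$. It also gives $\|z\|\le1$ with probability at least $15/16$. Lemma 1(b) now gives (3).

*The term $\sqrt{n\kappa}$.* We use the usual direct sum. Let $d=\lfloor c\sqrt{\kappa/n}\rfloor$, and let $A^{(1)},\dots,A^{(n)}$ be independent copies of the one-component instance of Lemma 1.

In $(\mathbb R^d)^n$, put $A_i=0$. Let $D_i$ and $b_i$ equal $nA^{(i)}$ and $nb$ on block $i$, and zero elsewhere. If $n\|A^{(i)}\|_2>\kappa$, discard the block by setting both to zero. For small $c$ this has probability at most $0.01$, and the resulting data are always admissible.

Call block $i$ *easy* if it is discarded, or if it receives at most $c_0d$ queries and its error is below $c_0$. Treating the other blocks as internal randomness, Lemma 1(b) shows that a block is easy with probability at most $0.02$. Hence at most $n/4$ blocks are easy, with probability at least $0.92$.

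With $c_0nd/4$ queries in total, at most $n/4$ blocks receive more than $c_0d$. On the preceding event, therefore, $\|\hat z-z\|^2\ge c_0^2n/2$. Finally, $\|z\|^2\le n$ with probability at least $15/16$, and (3) follows. $\Box$

### 5.2 The upper bound

Rescale so that $\mu=\sigma=1$. Let $Z^*$ be $X^*$ with its $(2,2)$ block set to zero, and let
$$\mathcal U=\{Z\in\mathcal T:\|Z-X^0\|_F<1/(50\kappa_+)\}.$$
Then $Z^*\in\mathcal U$. Since $X^*$ has rank $r$, we have $\Phi(Z^*)=X^*$. Thus $Z^*$ minimizes $F$ on $\mathcal U$.

**Lemma 3 (Preparation).** Fix $\beta\in(0,1)$, and let $\lambda=C_\beta(1+\kappa/n+\omega^{2/5})$, where $C_\beta$ is large enough and depends only on $\beta$. With $O(Q)$ calls one obtains, with probability at least $0.9$:

- a Euclidean norm with $\|\cdot\|_F\le|\cdot|\le C\sqrt{\kappa_+}\|\cdot\|_F$;
- a closed Frobenius ball $\mathcal K\subset\mathcal U$ centered at $X^0$ and containing $Z^*$, of radius $\rho'\le10\kappa_+\|X^0-X^*\|_F$;
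- functions $\tilde F_i=H_i+\langle E_i,\mathcal N\rangle$, with $H_i$ and $E_i$ unknown to the method.

They have the following properties on $\mathcal U$, in the norm $|\cdot|$.

(a) $F$ is $\frac1{30}$-strongly convex and $8n\lambda$-smooth.

(b) $\frac1n\sum_i|\nabla H_i(Z')-\nabla H_i(Z)|^2\le5n\lambda\,(\nabla F(Z')-\nabla F(Z),Z'-Z)$.

(c) $\sum_i\|E_i\|_F^2\le Cn^2\omega$, and $\langle M,\mathcal N\rangle$ is $2\|M\|_2$-smooth for every $M$.

(d) $F-\frac1n\sum_i\tilde F_i$ is $\beta\lambda$-smooth.

(e) $\nabla\tilde F_i$ can be computed to any prescribed accuracy with $r+1$ calls. One call suffices if $\omega=\nu/n$.

Define the potential $\Psi=\sum_i\|E_i-M_i\|_F^2$. The next lemma shows that an epoch that is likely to fail must reduce $\Psi$ in expectation.

**Lemma 4 (One epoch).** Suppose that the conclusions of Lemma 3 hold and that $\beta$ is a small enough absolute constant. Conditionally on the history before an epoch,
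$$\mathbb P(\text{failure})\le\tfrac12+20800\,\eta^2\,\mathbb E[\Psi_{\rm start}-\Psi_{\rm end}].$$

**Proof of Theorem 2.** Assume that the preparation succeeds. If $\rho'=0$, return $X^0$.

Let $Z_P$ minimize $\phi$ over $\mathcal K$. The Moreau envelope $P\mapsto\min_{\mathcal K}\phi$ has gradient $\lambda(P-Z_P)$ and minimizer $Z^*$. It is $\lambda$-smooth and $\frac1{31}$-strongly convex.

We apply Nesterov's method to this envelope, starting from $P_0=X^0$. For an $\alpha$-strongly convex, $\lambda$-smooth function with minimizer $Z^*$, and arbitrary gradient errors $e_j$, Proposition 4 of [21] gives
$$|P_k-Z^*|\le\sqrt{2\lambda/\alpha}\,\big(1-\sqrt{\alpha/\lambda}\big)^{k/2}|P_0-Z^*|+\frac2\alpha\sum_{j\le k}|e_j|.\tag{4}$$

By Lemma 5 below, the map $Z\mapsto\mathrm{proj}(Z-\eta\nabla\phi(Z))$ is a $(1-\eta\lambda)$-contraction on $\mathcal K$. Hence
$$|Z-Z_P|\le\mathcal R(Z)/(\eta\lambda).$$
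Every residual is at most the diameter of $\mathcal K$, which is at most $C\sqrt{\kappa_+}\rho'$. Also $\lambda\le C\kappa_+$.

Put $\ell=\log(2n\kappa_+/\epsilon)$. By (4), $k=O(\sqrt\lambda\,\ell)$ outer steps, each with $O(\ell)$ successful epochs, give
$$|P_k-Z^*|\le\epsilon\rho'/(20\kappa_+).$$
Project $P_k$ onto $\mathcal K$ and apply $\Phi$, which is 2-Lipschitz in the Frobenius norm by Lemma 6. The output then has the required accuracy.

It remains to count the failed epochs. Sum Lemma 4 over the epochs up to any fixed horizon. The potential telescopes and is nonnegative, and there are at most $C\sqrt\lambda\,\ell^2$ successes. Letting the horizon grow gives
$$\mathbb E[\#\text{epochs}]\le C\sqrt\lambda\,\ell^2+C\eta^2\sum_i\|E_i\|_F^2\le C\sqrt\lambda\,\ell^2+\frac{C\omega}{\lambda^2}\le C\sqrt\lambda\,\ell^2.$$
The last step uses $\lambda\ge\omega^{2/5}$.

An epoch costs $O(rn)$ calls, or $O(n)$ calls if $\omega=\nu/n$. Moreover $n\sqrt\lambda\le CQ$. Stopping at ten times the bound on the expected cost leaves a success probability of at least $0.8$. $\Box$

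## 6 Conclusion

Near an optimum of fixed, known rank, the number of factored gradients needed is now determined up to logarithms, for all $\kappa\ge\kappa_0$. The variance contributes the term $n^{4/5}\nu^{1/5}$ until this term reaches $n(\kappa^2+\gamma)^{1/5}$, after which it has no further effect.

The upper bound counts calls only, and Algorithm 1 stores one matrix per component. We leave open the best rate with the $O(pr)$ memory of SVRG, the exact logarithmic factors, and the dependence on $r$ when $\nu>n(\kappa^2+\gamma)$.

## Supplementary Material: Proofs

### A. Proof of Lemma 1

Let $W$ be a $d\times d$ Wishart matrix with identity covariance and $d+5$ degrees of freedom. We use the following standard facts; see [22, Section 3.2] for the distributional ones.

- On the positive definite cone, $W$ has density proportional to $\det(W)^2e^{-\mathrm{tr}W/2}$. In entrywise coordinates, the normalizing constant is $2^{d(d+5)/2}\pi^{d(d-1)/4}\prod_{j=1}^d\Gamma\big(\frac{j+5}2\big)$.
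- $\mathbb EW^{-1}=I/4$, $\ \mathbb E\|W\|_F^2\le Cd^3$, and $\mathbb E\|W\|_2\le Cd$.
- Each $2\times2$ principal block of $W^{-1}$ is the inverse of a Wishart matrix with 7 degrees of freedom.

Let $G_1,\dots,G_n$ be independent of each other and of $W$, each with density proportional to $e^{-\|G\|_F^2/(2nd)}$ on $\mathbb S^d$. Put
$$W_i=W+G_i-\bar G,\qquad A_i=dW_i,\qquad b=\sqrt d\,e_1.$$
Then $\bar A=dW$, and the matrix bounds in (a) follow. From $(1+t)^2\ge4t$ and $(1+t)^2\ge t^2$ we get
$$\|z\|^2\le\tfrac14(W^{-1})_{11},\qquad z^TWz\le\tfrac1d(W^{-1})_{11}.\tag{5}$$
This completes (a).

For (b), fix the algorithm's random seed. At the end, let it apply every $W_i$ to a unit vector $q$ with $\hat z\in\mathbb Rq$. By orthogonalizing, skipping redundant products and padding, we may assume that it uses exactly
$$N=\lfloor c_0nd\rfloor+n\le2c_0nd$$
products, and that the vectors given to each component are orthonormal.

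Let $P_i$ project onto the span of the vectors given to component $i$, and put $\Pi=\frac1n\sum_iP_i$. Then $\mathrm{tr}\,\Pi=N/n$ and $\Pi\succeq qq^T$. Steps 1–3 prove that
$$\mathbb E\,\mathrm{tr}(W^{-1}\Pi)\le C\sqrt{Nd/n}.\tag{6}$$

**Step 1: a Gaussian reference law.** Let $\mathbb P$ be the law of $(W_i)$ and $\mathbb Q$ the law of $(G_i)$. Under both laws, the mean is independent of the deviations from it, and these deviations have the same distribution. Therefore $d\mathbb P/d\mathbb Q=w(\bar W)$, where
$$w(W)=c_d\det(W)^2\exp\Big(-\frac{\mathrm{tr}W}2+\frac{\|W\|_F^2}{2d}\Big)\mathbf 1_{W\succ0}.$$
The function $w$ is continuously differentiable. On the positive definite cone,
$$\nabla\log w=2W^{-1}-I/2+W/d.$$

By Stirling's formula, the Wishart and Gaussian normalizing constants both equal $\exp(\frac{d^2}4\log d+O(d^2))$. Hence $\log c_d=O(d^2)$. Since $\log\det W\le\mathrm{tr}\,W$, we obtain
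$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E\log w(W)\le Cd^2.\tag{7}$$

**Step 2: what the products reveal under $\mathbb Q$.** Given the answers so far, the blocks $(I-P_i)W_i(I-P_i)$ are independent centered isotropic Gaussians on their respective spaces, with variance $nd$ per orthonormal coordinate. This follows by induction, as in [12]. Each new answer reveals an orthogonal projection of one block, and the new smaller block is the complementary projection.

In particular, for each new vector $u$, the number $u^TW_iu$ is $N(0,nd)$ given the past. Thus
$$\xi=\sum_i\langle W_i,P_i\rangle\sim N(0,Nnd)\quad\text{under }\mathbb Q.$$
The entropy inequality gives $t\,\mathbb E_{\mathbb P}\xi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+t^2Nnd/2$ for all $t>0$. Optimizing $t$ and using (7),
$$\mathbb E_{\mathbb P}\,\xi\le Cd\sqrt{Nnd}.\tag{8}$$

**Step 3: integration by parts.** Condition on all answers under $\mathbb Q$. The direction $(I-P_1,\dots,I-P_n)$ is then fixed, and it lies in the space of the unrevealed Gaussian blocks. Gaussian integration by parts in this direction, followed by averaging over the answers, gives
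$$\mathbb E_{\mathbb Q}\langle\nabla w(\bar W),I-\Pi\rangle=\frac1{nd}\,\mathbb E_{\mathbb Q}\Big[w(\bar W)\sum_i\langle W_i,I-P_i\rangle\Big].$$
Both sides are absolutely integrable, because $W^{-1}$ and the $W_i$ are integrable under $\mathbb P$.

The same identity holds when no products are used, with $P_i=0$. Subtracting the two identities and passing to $\mathbb P$ yields
$$\mathbb E_{\mathbb P}\langle2W^{-1}-I/2+W/d,\ \Pi\rangle=\frac{\mathbb E_{\mathbb P}\,\xi}{nd}.$$
Now $\langle W,\Pi\rangle\ge0$ and $N/n\le\sqrt{Nd/n}$, so (8) implies (6).

**Step 4: the output misses $z$.** By Cauchy–Schwarz,
$$(q^Tz)^2\le(q^TW^{-1}q)(z^TWz).$$
By (6), the first factor has mean at most $C\sqrt{c_0}\,d$. By (5), the second has mean at most $1/(4d)$. Hence $(q^Tz)^2\le C\sqrt{c_0}$ with probability at least $0.998$.

With probability at least $0.999$ we have $\mathrm{tr}\,W^{-1}\le250d$, and then
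$$\|z\|^2\ge\frac{\|W^{-1}e_1\|^2}{251^2\,d}.$$
The entries $(W^{-1})_{j1}$ with $j\ge2$ have a common law that does not depend on $d$ and has no atom at zero. Apply Markov's inequality to the number of small entries. With probability at least $0.999$, half of them exceed an absolute constant in magnitude.

On all of these events, $\|z\|^2\ge c$ with $c$ independent of $c_0$. Therefore
$$\|\hat z-z\|^2\ge\|z\|^2-(q^Tz)^2\ge c-C\sqrt{c_0}\ge c_0^2$$
once $c_0$ is small enough. $\Box$

### B. Proof of Lemma 2

We choose a small $\delta>0$ that depends only on the bounded set and on the parameters of the lemma. All $O(\cdot)$ terms in this proof are uniform over that set as $\delta\to0$.

**Step 1: rank one.** Write $X=\begin{pmatrix}x&y^T\\y&Y\end{pmatrix}$ with $x$ scalar. Let $X^0=e_1e_1^T$ and
$$f_i^0(X)=\kappa(x-1)^2+\kappa\|Y\|_F^2+y^T(I+D_i)y+\langle A_i,Y\rangle-2\delta\,b_i^Ty.$$
The Hessians have eigenvalues in $[1,2\kappa]$. One query answers one call.

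At $\delta=0$, the gradient of the average $f^0$ at $X^0$ is $\mathrm{diag}(0,\bar A)\succeq0$, so $X^0$ is the constrained minimizer. For $\delta>0$, strong convexity gives $X^*=X^0+O(\delta)$.

For fixed $x>0$ and $y$, feasibility means $Y\succeq yy^T/x$. Since $\bar A\succeq0$, the best choice is $Y=yy^T/x$. Thus $X^*$ has rank one, and $(x^*,y^*)$ minimizes
$$\kappa(x-1)^2+\kappa\|y\|^4/x^2+y^T(I+\bar D+\bar A/x)y-2\delta\,\bar b^Ty.$$
Stationarity gives
$$x^*=1+O(\delta^2),\qquad y^*=\delta z+O(\delta^2),\qquad Y^*=O(\delta^2).\tag{9}$$
Also $\nabla f_i^0(X^*)=\mathrm{diag}(0,A_i)+O(\delta)$. For small $\delta$, the second moment of these gradients is therefore at most $2\nu$.

If $\gamma>\kappa^2$, put $f_i=f_i^0$. Then $\|\nabla f(X^*)\|_F^2\le2\gamma$.

**Step 2: removing the gradient when $\gamma\le\kappa^2$.** Write $X^*=uu^T$ with $u=e_1+O(\delta)$, and put $S=\nabla f^0(X^*)$. Optimality gives $Su=0$. Define
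$$q(X)=\frac{(u^TXu)\langle S,X\rangle-u^TXSXu}{\|u\|^4},\qquad f_i=f_i^0-q.$$
We have $q(vv^T)=0$ for every $v$. Hence $f_i$ and $f_i^0$ give identical answers to all calls.

On the other hand, $\nabla q(X^*)=S$, so $\nabla f(X^*)=0$. Subtracting the mean gradient does not increase the second moment.

Up to an $O(\delta)$ perturbation, the Hessian form of $f_i$ is
$$2\kappa(x^2+\|Y\|_F^2)-2x\langle\bar A,Y\rangle+2y^T(I+D_i+\bar A)y.$$
Here $\|\bar A\|_F\le\kappa$, so this form lies between $\|X\|_F^2$ and $3\kappa\|X\|_F^2$. For small $\delta$, the Hessians therefore have eigenvalues in $[1/2,4\kappa]$, and $X^*$ is still the optimum.

**Step 3: lifting to rank $r\ge2$.** Add $r-1$ leading coordinates, and partition the enlarged matrix so that $X_{11}\in\mathbb S^{r-1}$. For a large number $T$, put
$$s(X)=X_{22}-X_{21}X_{11}^{-1}X_{12},\qquad t(X)=\|X-\mathrm{diag}(TI,0)\|_F/T.$$
Fix a smooth function $\chi$ that equals 1 on $[0,1/4]$ and 0 on $[1/2,\infty)$. With a large absolute constant $C_2$, define
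$$\hat f_i(X)=\chi(t)f_i(s(X))+C_2\kappa\Big[\|X_{11}-TI\|_F^2+2\|X_{21}\|_F^2+T^2(t-\tfrac18)_+^2\Big].$$
The first term is taken to be zero for $t\ge1/2$.

The quadratics $f_i$ form a bounded family. So one large $T$ ensures, on $\{t\le1/2\}$, that
$$|f_i(s)|\le C\kappa T^2,\qquad\|\nabla f_i(s)\|_F\le C\kappa T.$$
On this set $\|Ds\|\le C$ and $\|D^2s\|\le C/T$, and the $j$-th derivative of $\chi(t)$ is at most $C/T^j$ for $j\le2$. Thus the first term of $\hat f_i$ has Hessian norm at most $C\kappa$. We check strong convexity in two regions.

- Where $t\ge1/4$, the Hessian of $T^2(t-\frac18)_+^2$ is at least the identity. The bracket therefore dominates.
- Where $t<1/4$, let $\Delta'$ be $\Delta$ with its $(2,2)$ block set to zero. Both $Ds[\Delta]-\Delta_{22}$ and $D^2s[\Delta,\Delta]$ depend only on $\Delta'$. So the Hessian form of $f_i\circ s$ is at least $\frac14\|\Delta_{22}\|_F^2-C\kappa\|\Delta'\|_F^2$. The bracket contributes at least $2C_2\kappa\|\Delta'\|_F^2$.

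Hence $\hat f_i$ is $\frac14$-strongly convex and $C\kappa$-smooth.

For large $T$, its gradient at $\mathrm{diag}(TI,X^*)$ is $\mathrm{diag}(0,\nabla f_i(X^*))$. This point is therefore the optimum, and the gradient bounds are unchanged. We use $\mathrm{diag}(TI,X^0)$ as the initial point.

It remains to simulate a call at $U=\binom{U_1}{U_2}$. If $t(UU^T)>1/2$, no data are needed. Otherwise $U_1\in\mathbb R^{(r-1)\times r}$ has full row rank. It has a unit null vector $v$ that is locally a smooth function of $U_1$, and
$$s(UU^T)=(U_2v)(U_2v)^T.$$
By the chain rule, one rank-one call at $U_2v$ gives the value and the factored gradient of $\hat f_i$.

**Step 4: conclusion.** Take $\mu=1/4$ and $\sigma=2/3$. For small $\delta$, Assumptions 1–3 hold with parameters $(C_1\kappa,C_1^2\nu,C_1^2\gamma,\rho)$.

Run the factored method, read the block $\hat y$ from its output, and return $\hat z=\hat y/\delta$. By (9), the initial error is $\sqrt2\,\delta\|z\|+O(\delta^2)$. Whenever the method succeeds,
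$$\|\hat z-z\|\le\sqrt2\,\epsilon\|z\|+O(\delta)\le2\epsilon(1+\|z\|).\qquad\Box$$

### C. Proof of Lemma 3

Put $S_i=\nabla f_i(X^*)$ and $H_i=F_i-\langle S_i,\mathcal N\rangle$. Optimality gives $S:=\bar S\succeq0$. We use Lemmas 5–7 of Section E.

**The ball.** By Lemma 6, $F=\bar H+\langle S,\mathcal N\rangle$ is $\frac12$-strongly convex and $5\kappa_+$-smooth in the Frobenius norm. Compute its Frobenius gradient at $X^0$, and take
$$\rho'=\min\{1/(100\kappa_+),\ 2\|\nabla F(X^0)\|_F\}.$$
Since $\nabla F(Z^*)=0$, the ball has the stated properties.

**A sketch of the mean gradient.** Let $X^-=U^-(U^-)^T$ be $X^0$ with its smallest positive eigenvalue set to zero, where $U^-$ has $r-1$ columns. Put $J_i=\nabla f_i(X^-)$. Since $\|X^--X^*\|_F\le3$,
$$\|J_i-S_i\|_F\le3\kappa,\qquad\|\bar J\|_F\le3\kappa_+.$$
For a unit vector $v$, the call at $[U^-,tv]$ yields $\nabla f_i(X^-+t^2vv^T)v$, which is within $\kappa t^2$ of $J_iv$. So one call gives a product with $J_i$ to any prescribed accuracy.

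Apply Lemma 7 to $\bar J$ with $k=\lceil\omega^{1/5}\rceil$. This takes at most $2kn=O(Q)$ calls. With probability at least $0.9$, it gives $\hat J$ with
$$\|\hat J\|_F\le C\kappa_+,\qquad\|\bar J-\hat J\|_2\le C\kappa_+/\sqrt k.\tag{10}$$
Since $\gamma\le n\omega$, a large $C_\beta$ ensures that
$$\|S-\hat J\|_2\le C\kappa+C\sqrt n\,\omega^{2/5}\le n\lambda.\tag{11}$$

**The norm.** Let $\mathcal Q_Z(\Delta)=\langle S,D^2\mathcal N(Z)[\Delta,\Delta]\rangle$, and define
$$|\Delta|^2=\|\Delta\|_F^2+\Big\langle I+\frac{\hat J}{n\lambda},\ D^2\mathcal N(X^0)[\Delta,\Delta]\Big\rangle.$$
By (11) and Lemma 6(a),
$$\|\Delta\|_F^2+\frac{\mathcal Q_{X^0}(\Delta)}{n\lambda}\le|\Delta|^2\le5\|\Delta\|_F^2+\frac{\mathcal Q_{X^0}(\Delta)}{n\lambda}.\tag{12}$$
This gives the stated comparison of norms.

Formula (15) below shows that
$$\mathcal Q_Z(\Delta)=2\|S_{22}^{1/2}(\Delta_{21}-K\Delta_{11})Z_{11}^{-1/2}\|_F^2.$$
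On $\mathcal U$ we have $0.97\Lambda\preceq Z_{11}\preceq1.03\Lambda$ and $\|S\|_2\|K\|_F^2\le10^{-3}$. Hence $\|\Delta\|_F^2+\mathcal Q_Z(\Delta)$ is within a factor 3 of its value at $Z=X^0$.

The curvature of $F$ lies between $\frac12\|\Delta\|_F^2+\mathcal Q_Z(\Delta)$ and $5\kappa\|\Delta\|_F^2+\mathcal Q_Z(\Delta)$. Together with (12) and $n\lambda\ge\kappa$, this proves (a).

Passing to the larger norm $|\cdot|$ can only decrease the norm of a gradient, and it leaves the pairing of a gradient with a displacement unchanged. Lemmas 5 and 6, with the convexity of $F-\bar H$, therefore give (b) and the second part of (c).

**The surrogates.** If $\omega=\nu/n$, take $\tilde F_i=F_i$ and $E_i=S_i$. Then (c)–(e) are immediate.

Otherwise $\omega=\kappa^2+\gamma$. Take
$$\tilde F_i=F_i-\langle J_i-\hat J,\mathcal N\rangle,\qquad E_i=S_i-J_i+\hat J.$$
Then $\|E_i\|_F^2\le C\kappa_+^2\le C\omega$, which proves (c).

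The function in (d) is $\langle\bar J-\hat J,\mathcal N\rangle$. By (10), its smoothness constant is at most $C\omega^{2/5}\le\beta\lambda$.

Finally, the gradient of $\langle J_i,\mathcal N\rangle$ is determined by $(J_i)_{22}K$, which takes $r$ products. This proves (e). $\Box$

### D. Proof of Lemma 4

Let $\mathbb E_t$ denote expectation over the index drawn at step $t$, given the past. Put
$$g_t=\nabla\phi(Z_t)-\nabla\phi(Z_{t-1}),\qquad p_t=(g_t,s_t),\qquad w_t=v_t-v_{t-1}.$$
By Lemma 3(a) and Lemma 5, $p_t\ge\lambda|s_t|^2$ and $|g_t|^2\le9n\lambda\,p_t$.

By Lemma 3(d), $\mathbb E_tw_t=g_t+e_t$ with $|e_t|\le2\beta\lambda|s_t|$. The conditional variance of $w_t$ is at most $\mathbb E_t|y_t|^2$.

Projection is nonexpansive, so $|s_{t+1}|\le|s_t-\eta w_t|$. For small $\beta$, it follows that
$$\begin{aligned}\mathbb E_t|s_{t+1}|^2&\le|s_t|^2-2\eta(g_t+e_t,s_t)+\eta^2|g_t+e_t|^2+\eta^2\mathbb E_t|y_t|^2\\&\le|s_t|^2-\eta p_t+\eta^2\mathbb E_t|y_t|^2.\end{aligned}\tag{13}$$

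Next write $y_t=h_t+\Gamma_t(E_i-M_i)$. Here $h_t$ is the gradient difference of $H_i$ plus the evaluation error. Lemma 3(b) gives $\mathbb E_t|h_t|^2\le12n\lambda\,p_t$.

Let $\zeta=1/(400a^2)$. At every executed step, $\|\Gamma_t\|\le2|s_t|\le20a$. Hence
$$\Psi_t-\Psi_{t-1}\le-2\zeta(y_t,y_t-h_t)+\zeta|y_t|^2\le-\tfrac\zeta2|y_t|^2+2\zeta|h_t|^2.$$
Equivalently,
$$|y_t|^2\le4|h_t|^2+800a^2(\Psi_{t-1}-\Psi_t).\tag{14}$$
The quantity $\zeta|h_t|^2$ is bounded by a deterministic number, so $\Psi$ is integrable at every fixed horizon.

Let $\tau\le m$ be the number of executed steps. Whether step $t$ is executed is decided before its index is drawn. Define
$$\mathsf U=\frac\eta{a^2}\mathbb E\sum_{t\le\tau}p_t,\qquad \mathsf V=\frac{\eta^2}{a^2}\mathbb E\sum_{t\le\tau}|y_t|^2,\qquad \pi=800\eta^2\,\mathbb E[\Psi_{\rm start}-\Psi_{\rm end}].$$
Since $|s_1|=a$, summing (13) and (14) gives
$$\mathbb E|s_{\tau+1}|^2/a^2+\mathsf U\le1+\mathsf V,\qquad \mathsf V\le48\beta\,\mathsf U+\pi.$$
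For $\beta\le1/96$, these imply $\mathsf V\le96\beta+2\pi$. The first inequality also shows that the epoch aborts with probability at most $(1+\mathsf V)/100$.

If the epoch does not abort, then
$$\mathcal R(Z_{j-1})\le|s_j|+\eta\Big|\sum_{t<j}(w_t-\mathbb E_tw_t)\Big|+\eta\sum_{t<j}|e_t|.$$
Recall that $m\eta\lambda=1/\beta$. Restricted to the event of no abort, the three terms have second moments at most:

- $\beta\mathsf Ua^2$, because $j$ is uniform and $|s_t|^2\le p_t/\lambda$;
- $\mathsf Va^2$, by orthogonality of the increments of the martingale stopped at $\tau$;
- $4\beta\mathsf Ua^2$, by Cauchy–Schwarz.

By Markov's inequality and $\mathsf U\le1+\mathsf V$,
$$\mathbb P(\text{failure})\le\frac{1+\mathsf V}{100}+12(5\beta\mathsf U+\mathsf V)\le0.01+60\beta+13\mathsf V\le\frac12+26\pi,$$
provided $\beta\le1/3000$. $\Box$

### E. Auxiliary Lemmas

**Lemma 5.** Let $h$ be $\alpha$-strongly convex, with $\alpha\ge0$, and $\ell$-smooth on an open convex subset of a Euclidean space. For any two points of that set,
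$$\nabla h(Z')-\nabla h(Z)=B(Z'-Z)$$
for some self-adjoint $B$ with $\alpha I\preceq B\preceq\ell I$. In particular,
$$|\nabla h(Z')-\nabla h(Z)|^2\le\ell\,(\nabla h(Z')-\nabla h(Z),Z'-Z),$$
and $I-\eta\nabla h$ is $(1-\eta\alpha)$-Lipschitz for $0<\eta\le1/\ell$.

**Proof.** If $h$ is $C^2$, average its Hessian over the segment. In general, mollify $h$ near the segment and take a convergent subsequence of the averaged Hessians. $\Box$

**Lemma 6.** The following hold on $\mathcal U$, in the Frobenius norm.

(a) $\Phi$ is 2-Lipschitz. The matrix $D^2\mathcal N[\Delta,\Delta]$ is positive semidefinite, with trace at most $2\|\Delta\|_F^2$. Hence $\langle M,\mathcal N\rangle$ is $2\|M\|_2$-smooth, and it is convex if $M\succeq0$.

(b) $H_i=F_i-\langle S_i,\mathcal N\rangle$ is $\frac12$-strongly convex and $5\kappa$-smooth.

**Proof.** On $\mathcal U$ we have $Z_{11}\succeq0.97I$ and $\|K\|_F\le0.015/\kappa_+$. Differentiating the $(2,2)$ block gives
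$$\begin{aligned}D\mathcal N[\Delta]_{22}&=\Delta_{21}K^T+K\Delta_{12}-K\Delta_{11}K^T,\\ D^2\mathcal N[\Delta,\Delta]_{22}&=2(\Delta_{21}-K\Delta_{11})Z_{11}^{-1}(\Delta_{21}-K\Delta_{11})^T.\end{aligned}\tag{15}$$
Since $\|\Delta_{21}\|_F\le\|\Delta\|_F/\sqrt2$, part (a) follows.

For (b), put $R_i(Z)=\nabla f_i(\Phi(Z))-S_i$. Then $\|R_i(Z)\|_F\le2\kappa\|Z-Z^*\|_F\le0.06$.

Up to an additive constant, $\nabla H_i(Z)=D\Phi(Z)^*R_i(Z)$. By (a), this map has Lipschitz constant at most $4\kappa+0.12\le5\kappa$.

Let $\Delta=Z'-Z$. The matrices $\Phi(Z)$ and $\Phi(Z')$ are positive semidefinite of rank $r$, and their distance is at least $\|\Delta\|_F$. Assumption 1 and part (a) give
$$\begin{aligned}H_i(Z')-H_i(Z)-\langle\nabla H_i(Z),\Delta\rangle&\ge\tfrac12\|\Delta\|_F^2+\langle R_i(Z),\mathcal N(Z')-\mathcal N(Z)-D\mathcal N(Z)[\Delta]\rangle\\&\ge(0.5-0.06)\|\Delta\|_F^2.\qquad\Box\end{aligned}$$

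The last lemma is the randomized range finder of [23], with inexact products allowed.

**Lemma 7.** Let $J\in\mathbb S^p$, and suppose that products $Jv$ are available to any prescribed accuracy. With at most $2k$ products one can compute a symmetric $\hat J$ such that, with probability at least $0.9$,
$$\|\hat J\|_F\le\|J\|_F+1,\qquad\|J-\hat J\|_2\le C(\|J\|_F+1)/\sqrt k.$$

**Proof.** Let $\Omega\in\mathbb R^{p\times k}$ and $g\in\mathbb R^p$ be standard Gaussian. The matrix deviation inequality [24, Theorem 9.1.1] states that, for a bounded set $\mathcal S\subset\mathbb R^p$,
$$\mathbb E\sup_{x\in\mathcal S}\Big|\|\Omega^Tx\|-\sqrt k\|x\|\Big|\le C\,\mathbb E\sup_{x\in\mathcal S}|g^Tx|.$$
For $\mathcal S=\{Jx:\|x\|\le1\}$, the right side is at most $C\|J\|_F$.

Compute $Y$ with $\|Y-J\Omega\|_2\le1$, and let $P$ project onto its range. Every unit vector $x$ with $Px=0$ satisfies $\|\Omega^TJx\|\le1$. So Markov's inequality gives, with probability at least $0.9$,
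$$\|J(I-P)\|_2\le(C\|J\|_F+1)/\sqrt k.$$

With at most $k$ further products, compute a symmetric $\hat J$ within Frobenius distance $1/\sqrt k$ of
$$PJ+JP-PJP=J-(I-P)J(I-P).$$
This matrix has Frobenius norm at most $\|J\|_F$, and both bounds follow. $\Box$
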